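# Random Doubly Stochastic Matrices Attain the Metric Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional gradient methods return convex combinations of few vertices, so a volume argument limits how fast they can converge. On a $d$-dimensional polytope with vertex set $T$, accuracy $\epsilon$ requires roughly $d\log(1/\epsilon)/\log|T|$ vertices. For many polytopes of combinatorial optimization, $|T|$ is exponential and this bound lies far below the known guarantees.

We show that on the Birkhoff polytope the bound is exact in the average case, including its leading constant. At polynomial accuracy the answer is a staircase. For non-integer $a>0$, approximating a uniformly random $n\times n$ doubly stochastic matrix to Frobenius error $n^{-a}$ takes $(\lceil a\rceil+o(1))n$ permutation matrices. In particular, $(1+o(1))n$ permutations give error $n^{-1+o(1)}$, an accuracy for which the worst case requires $n^{2-o(1)}$.

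The construction runs in polynomial time. It also attains the entropy bound at every sufficiently interior point of the perfect matching polytope of a regular bipartite expander of super-polylogarithmic degree.

## 1. Introduction & Related Work

After $k$ iterations, the Frank-Wolfe algorithm holds a convex combination of $k$ vertices of its domain. Vijaykumar (2022) turned this into a lower bound that adapts to the domain. If such combinations approximate every point, then they must account for the metric entropy of the domain. For a $d$-dimensional polytope with vertex set $T$, and with $\epsilon$ measured relative to its volume radius, the conclusion is essentially

$$k\gtrsim\frac{d\log(1/\epsilon)}{\log|T|+\log(1/\epsilon)}.\tag{1}$$

That paper applies (1) mainly to polytopes with polynomially many vertices. It lists the Birkhoff polytope among the domains where the bound falls well short of the available convergence rates.

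We ask whether the term $\log|T|$ in (1) is real: can each vertex remove as much entropy as it takes to name it? On the cube it can, by binary expansion. On the Birkhoff polytope, $d=(n-1)^2$ and $\log|T|\sim n\log n$, so (1) reads

$$k\gtrsim\frac{n\log(1/\epsilon)}{\log n}.$$

Attaining this is a strong demand. A permutation matrix touches $n$ entries and adds the same weight to all of them. Each touch would nevertheless have to settle a full base-$n$ digit of the entry. We prove that this is possible.

The problem is known as approximate Birkhoff–von Neumann decomposition. Exact decomposition needs at most $(n-1)^2+1$ terms (Marcus and Ree, 1959), and minimizing the number of terms is NP-hard (Dufossé and Uçar, 2016). For Frobenius error $\epsilon$, Valls et al. (2021) obtain $4n/\epsilon^2$ terms from Frank-Wolfe, and $O(n^3\log(n/\epsilon))$ terms from a variant of Birkhoff's algorithm. Rounding to a grid gives $\lceil n/\epsilon\rceil$ terms, and this device underlies the switch schedules of Towles and Dally (2003). Kulkarni et al. (2017), Bojja Venkatakrishnan et al. (2018) and Schwartz et al. (2019) give algorithms that compete with the best decomposition or schedule for a given matrix. To our knowledge, the size of the best approximate decomposition of a typical matrix has not been determined, even up to constants.

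| Target | Accuracy | Permutations needed and sufficient |
|---|---|---|
| Worst case | $\epsilon\le\epsilon_0$ | $\Theta(\min\{n/\epsilon,\ n^2\})$ |
| Uniformly random | $\epsilon\le\epsilon_0$ | $\Theta(\min\{n\lceil\log(1/\epsilon)/\log n\rceil,\ n^2\})$ |
| Uniformly random | $\epsilon=n^{-a}$, $a\notin\mathbb Z$ | $(\lceil a\rceil+o(1))\,n$ |
| Uniformly random | $\log n\ll\log(1/\epsilon)\ll n\log n$ | $(1+o(1))\,n\log(1/\epsilon)/\log n$ |
| Interior of a $\Delta$-regular expander face | $\log\Delta\ll\log(1/\epsilon)\ll n\log\Delta$ | $(1+o(1))\,\Delta\log(1/\epsilon)/\log\Delta$ |

*Table 1. Here $\epsilon_0$ is a small universal constant. The first row is elementary and is included for contrast. The last row concerns the hardest interior target, measures entrywise error $\epsilon/\Delta$, and assumes $\log\Delta\gg\log\log n$.*

### 1.1. Discussion of Results

The fourth row of Table 1 says that (1) holds with asymptotic equality. The third says that at polynomial accuracy the only correction is to round $\log(1/\epsilon)/\log n$ up to an integer. Up to logarithms, the error stays at $n^{-j}$ while $k/n$ moves through $(j,j+1)$, and then it drops by a factor of $n$.

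Randomness of the target is not needed for the rate. For each fixed $a$, every doubly stochastic matrix with entries at least $1/(2n)$ is within $n^{-a}$ of a mixture of $O(n)$ permutations. A scheme that halves the error with each batch of $O(n)$ permutations would need $O(n\log n)$.

Our construction borrows several ideas. Saving a logarithm by grouping equal digits in a large base is the principle behind the addition chains of Yao (1976) and Pippenger (1980). Setting aside a flexible structure to deal with leftovers is the absorbing method (Rödl et al., 2006). Halving weights appear in the scheduler of Liu et al. (2015), and randomizing a quantization error is known as dithering (Schuchman, 1964). The work here lies in using only *perfect* matchings while wasting $o(n)$ of them per digit.

## 2. Preliminaries

Let $T_n$ be the set of $n\times n$ permutation matrices and let $\mathcal B_n=\operatorname{conv}(T_n)$. Write $\operatorname{conv}_k(T)$ for the set of convex combinations of at most $k$ points of $T$.

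**Definition 1.** For $A\in\mathcal B_n$, put

$$\sigma_k(A)=\min_{B\in\operatorname{conv}_k(T_n)}\|A-B\|_F,\qquad c(A,\epsilon)=\min\{k:\sigma_k(A)\le\epsilon\}.$$

The *compressibility* of $T_n$, in the sense of Vijaykumar (2022), is $\max_Ac(A,\epsilon)$.

A *line* of a matrix is a row or a column. A matrix is *balanced* if all $2n$ line sums are equal. A *graph* is a $0/1$ matrix, viewed as a bipartite graph whose vertices are the lines.

**Definition 2.** The *expansion* of a graph $G$ is

$$h(G)=\min_{0<|S|\le n}\frac{e_G(S,S^c)}{|S|},$$

where $S$ ranges over sets of lines and $e_G$ counts edges. The second smallest eigenvalue of the Laplacian of $G$ is denoted $\operatorname{gap}(G)$.

Testing the Laplacian on the indicator of $S$ gives $h(G)\ge\operatorname{gap}(G)/2$. Expansion is superadditive over edge-disjoint unions. Deleting at most $x$ edges at each vertex lowers it by at most $x$.

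We use two classical facts, König's theorem and the integrality of network flows (see Schrijver, 2003).

**Lemma 1.** (a) A nonnegative integer matrix with all line sums $D$ is a sum of $D$ permutation matrices. (b) If a real matrix has integer line sums, then each entry can be replaced by its floor or ceiling without changing any line sum.

The next lemma repairs small imbalances along the edges of an expander.

**Lemma 2.** Let $R$ be a graph and $b\ge0$. Suppose every line sum of a real matrix $X$ is within $b\,h(R)$ of a number $D$. Then there is a matrix $F$ with $|F|\le bR$ such that all line sums of $X+F$ equal $D$.

We study the uniform measure on $\mathcal B_n$ by comparison with independent entries. The following extends Lemma 3.3 of Chatterjee et al. (2010) to a growing number of rows, by the same argument.

**Lemma 3.** Let $A$ be uniform on $\mathcal B_n$, and let $W$ be a fixed $s\times(n-1)$ submatrix of $nA$, with $1\le s\le n/2$. Let $\Xi$ be a matrix of the same shape with independent standard exponential entries. For large $n$ and every measurable set $\mathcal E$,

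$$\mathbb P(W\in\mathcal E)\le n^s\,\mathbb P(\Xi\in\mathcal E).$$

Lemmas 2 and 3 are proved in Appendix A.

### 2.1. Notation

Inequalities, absolute values, floors and fractional parts $\{\cdot\}$ of matrices are entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $f\ll g$ for $f=o(g)$. "With high probability" means with probability tending to one. Constants $C$ and $O(\cdot)$ may depend on the fixed parameters $\kappa,\gamma$ introduced below. We always assume that $n$ is large in terms of the fixed parameters.

## 3. Lower Bounds

We first record that the worst case is far from (1). The example is a standard kind of block matrix on the boundary of $\mathcal B_n$.

**Proposition 1.** For $n\le k\le n^2/16$,

$$\frac{n}{128k}\le\max_{A\in\mathcal B_n}\sigma_k(A)\le\frac nk.$$

*Proof.* For the upper bound, which holds for every $k$, round $kA$ and decompose it using Lemma 1.

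For the lower bound put $r=\lfloor n^2/(16k)\rfloor$, $p=\lfloor(n-r)/2\rfloor$ and $p'=n-r-p$. Let $A$ vanish on the top left $p\times p'$ block $S_0$. Let it equal $1/(n-p')$ on the top right block, $1/(n-p)$ on the bottom left block, and $r/((n-p)(n-p'))$ on the bottom right block $S_1$. Then $A\in\mathcal B_n$ and $|S_1|\ge n^2/4$.

Write $X(S)$ for the sum of the entries of $X$ in $S$. Every permutation matrix satisfies $P(S_1)=r+P(S_0)$. Let $B\in\operatorname{conv}_k(T_n)$. The permutations in $B$ with $P(S_1)\le2r$ cover at most $2rk\le|S_1|/2$ entries of $S_1$. Let $Z$ be the set of remaining entries of $S_1$, so that $A(Z)\ge r/2$. Every other permutation has $P(S_1)\le2P(S_0)$, whence $B(Z)\le2B(S_0)$. Therefore

$$n\|A-B\|_F\ge\sum_e|A_e-B_e|\ge\tfrac12\bigl(A(Z)-B(Z)\bigr)+B(S_0)\ge\frac r4\ge\frac{n^2}{128k}.\qquad\square$$

We turn to random targets. Part (a) below is the entropy argument behind (1), applied to a typical point. Part (b) adds an integrality obstruction: an entry touched by only $j$ permutations has only $O(n^j)$ available values.

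**Theorem 1.** Fix $\eta\in(0,1)$ and an integer $j\ge0$. There is $c_{j,\eta}>0$ such that a uniform $A\in\mathcal B_n$ satisfies, with high probability,

(a) $\sigma_k(A)\ge\frac1{900}\,n^{-(1+\eta)k/n}$ for all $k\le\eta n^2/8$;

(b) $\sigma_k(A)\ge c_{j,\eta}\,n^{-j}$ for all $k\le(j+1-\eta)n$.

*Proof.* Let $s=\lfloor n/2\rfloor$, and let $W$ be the top left $s\times(n-1)$ block of $nA$. It has $d=s(n-1)\ge n^2/3$ entries.

Suppose $\sigma_k(A)\le\epsilon\le1$ with $k\le n^2$. Round the weights of an optimal approximation down to multiples of $\epsilon/n^3$. This moves it by at most $\epsilon$, and leaves at most $(2n^3/\epsilon)^k$ possible weight vectors $\lambda$. Hence $W$ is within Euclidean distance $2n\epsilon$ of the corresponding block of $n\sum_i\lambda_iP_i$.

(a) Given $\lambda$, that block takes at most $n^{sk}$ values. A ball of radius $2n\epsilon$ in $\mathbb R^d$ has volume at most $(2n\epsilon\sqrt{2\pi e/d})^d\le(15\epsilon)^d$, and $\Xi$ has density at most one. By Lemma 3,

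$$\mathbb P(\sigma_k(A)\le\epsilon)\le n^s(2n^3/\epsilon)^kn^{sk}(15\epsilon)^d\le n^s\,15^d\,n^{(s+4)k}\epsilon^{d-k}.$$

For $k\le\eta n^2/8$ we have $d-k\ge d/2$ and $(1+\eta)(d-k)/n\ge s+4$. Taking $\epsilon=n^{-(1+\eta)k/n}/900$ makes the right side at most $n^s2^{-d}$. Now sum over $k$.

(b) By monotonicity we may take $k=\lfloor(j+1-\eta)n\rfloor$. Put $\rho=\eta/(3j+3)$ and $\delta=4\epsilon/\sqrt\rho$.

In each row, at most $k/(j+1)\le(1-3\rho)n$ entries are touched by more than $j$ of the permutations. So at least $2\rho d$ entries of the block are touched at most $j$ times. At most $(2n\epsilon/\delta)^2\le\rho d$ entries have error above $\delta$. Thus at least $\rho d$ entries of $W$ lie within $\delta$ of the set

$$\Sigma_\lambda=\Bigl\{n\sum_{i\in J}\lambda_i:|J|\le j\Bigr\},\qquad|\Sigma_\lambda|\le(k+1)^j.$$

For fixed $\lambda$, the entries of $\Xi$ have this property independently, each with probability $p\le2\delta(k+1)^j$. If $\epsilon=c_{j,\eta}n^{-j}$ with $c_{j,\eta}$ small enough, then $p\le4^{-1/\rho}$. The probability that $\rho d$ entries have the property is then at most $2^dp^{\rho d}\le2^{-d}$. Lemma 3 and the union bound over $\lambda$ multiply this by only $\exp(O_{j,\eta}(n\log n))$. $\square$

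The entropy argument also applies to faces of $\mathcal B_n$. For a $\Delta$-regular graph $G$, let $T(G)$ be its set of perfect matchings, and put

$$\mathcal B(G,\beta)=\{A\in\mathcal B_n:\ \beta G/\Delta\le A\le G\}.$$

Let $k(G,\epsilon)$ be the least $k$ such that every $A\in\mathcal B(G,1/2)$ is within $\epsilon/\Delta$ of $\operatorname{conv}_k(T(G))$ in the norm $\|\cdot\|_\infty$.

**Proposition 2.** For $0<\epsilon\le1/4$,

$$k(G,\epsilon)\ge\frac{n(\Delta-2)\log(1/(4\epsilon))}{n\log\Delta+\log(3\Delta/\epsilon)}.$$

*Proof.* The matrices supported on $G$ with zero line sums form a space $V$ of dimension at least $n(\Delta-2)$. Let $K$ be its $\|\cdot\|_\infty$-ball of radius $1/(2\Delta)$. Then $G/\Delta+K\subset\mathcal B(G,1/2)$.

We have $|T(G)|\le\Delta^n$, and the simplex of weights contains an $\epsilon/\Delta$-net in the $1$-norm of size at most $(3\Delta/\epsilon)^k$. For $k=k(G,\epsilon)$, the body $K$ is therefore covered by $\Delta^{nk}(3\Delta/\epsilon)^k$ translates of $4\epsilon K$. Compare volumes in $V$. $\square$

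## 4. Upper Bounds

Our main results match Theorem 1 and Proposition 2.

**Theorem 2.** There is a universal constant $C$ such that a uniform $A\in\mathcal B_n$ satisfies the following with high probability. For all integers $j\ge1$ and $k\ge(1+C/\log n)\,jn$,

$$\sigma_k(A)\le\left(\frac{\log^{14}n}{n}\right)^j.$$

**Theorem 3.** Fix $\gamma>0$. Let $G$ be $\Delta$-regular with $\Delta\ge\log^{15}n$ and $\operatorname{gap}(G)\ge\gamma\Delta$. For all $\beta\in(0,1]$, $A\in\mathcal B(G,\beta)$ and integers $j\ge1$, there is $B\in\operatorname{conv}_k(T(G))$ with

$$k\le\frac{4\Delta}\beta+\Bigl(1+\frac C{\log n}\Bigr)j\Delta,\qquad\|A-B\|_\infty\le\frac1\Delta\left(\frac{\log^{14}n}{\Delta}\right)^j.$$

The complete bipartite graph satisfies the hypothesis with $\Delta=n$ and $\gamma=1$.

**Corollary 1.** Let $A$ be uniform on $\mathcal B_n$. Each of the following holds with high probability.

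1. For fixed non-integer $a>0$, $c(A,n^{-a})=(\lceil a\rceil+o(1))n$.
2. If $\log n\ll\log(1/\epsilon)\ll n\log n$, then $c(A,\epsilon)=(1+o(1))\,n\log(1/\epsilon)/\log n$.
3. For all $0<\epsilon\le\epsilon_0$, $c(A,\epsilon)=\Theta(\min\{n\lceil\log(1/\epsilon)/\log n\rceil,\ n^2\})$.

Moreover, let $G$ be as in Theorem 3 with $\log\Delta\gg\log\log n$. If $\log\Delta\ll\log(1/\epsilon)\ll n\log\Delta$, then $k(G,\epsilon)=(1+o(1))\,\Delta\log(1/\epsilon)/\log\Delta$.

*Proof.* For the upper bounds in 1–3, take $j=\lceil\log(1/\epsilon)/\log(n/\log^{14}n)\rceil$ in Theorem 2, together with Carathéodory's theorem. The lower bound in 1 is Theorem 1(b) with $j=\lceil a\rceil-1$, and the lower bound in 2 is Theorem 1(a). For 3, combine (a) with the case $j=0$ of (b). The last assertion follows in the same way from Theorem 3 and Proposition 2. $\square$

The idea of the proofs is to expand the entries in a base $q$ only slightly smaller than $n$. The entries with a given leading digit $t$ form a sparse, nearly regular graph. Most of this graph splits into perfect matchings, to which we give weight $t$. Almost every entry is then touched once and loses a whole digit. Two difficulties remain. The entries left uncovered must be handled with $o(n)$ permutations, and the next digit must again be well distributed.

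For the rest of the section, $m$ bounds the number of nonzero entries in a line. We take $m=n$ for Theorem 2 and $m=\Delta$ for Theorem 3. Put

$$\ell=\lceil\log n\rceil,\qquad\alpha=\ell^{-2},\qquad q=\lfloor m/\ell^8\rfloor.$$

Since $m\ge\ell^{14}$, we have

$$q\ge\ell^6,\qquad\ell^8\le m/q\le2\ell^8,\qquad\ell^5/q\le(\log^{14}n)/m.\tag{2}$$

Lemmas 4–6 below are proved in Appendix B.

### Removing one digit

**Definition 3.** A graph $L$ is a *$(D,\kappa)$-layer* if all its degrees lie in $[(1-\alpha)D,(1+\alpha)D]$ and $h(L)\ge D/\kappa$.

A balanced matrix $M\ge0$ is *$\kappa$-layered* if it has at most $m$ nonzero entries per line, $\|M\|_\infty\le\kappa\ell q$, and

$$M=\sum_{t\in I}tL_t+N,$$

where $I$ is a set of integers $t\ge\alpha q$ and the following hold.

1. The $L_t$ are edge-disjoint, and $L_t$ is a $(D_t,\kappa)$-layer with $\ell^2\le D_t\le\alpha m$.
2. $\sum_{t\in I}D_t\ge(1-\kappa\alpha)m$ and $\sum_{t\in I,\ t\ge q/2}D_t\ge\alpha m$.
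3. $N\ge0$, and each line of $N$ has at most $\kappa\alpha m$ entries that are at least $1$.

**Proposition 3.** Every $\kappa$-layered matrix can be written as

$$M=\sum_{i=1}^k\lambda_iP_i+E,\qquad\lambda_i\ge0,\quad0\le E\le\ell^3,\quad k\le(1+C/\ell)m.$$

Among the $P_i$ there are at least $(1-C\alpha)m$ *main* permutations. These are edge-disjoint, lie in $\bigcup_tL_t$, and have weights at least $\alpha q$.

*Proof.* We start by making the layers exactly regular.

**Lemma 4.** A $(D,\kappa)$-layer with $D\ge\ell^2$ contains a spanning regular subgraph of degree $\lfloor(1-2\kappa\alpha)D\rfloor$ and expansion at least $D/(2\kappa)$.

Let $L_t'\subset L_t$ be these subgraphs. Choose $J\subset I\cap[q/2,\infty)$ with $\alpha m\le\sum_{t\in J}D_t\le2\alpha m$, and set aside the *reserve* $R=\sum_{t\in J}L_t'$. It is regular of degree at most $2\alpha m$, and $h(R)\ge\alpha m/(2\kappa)$.

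For $t\in I\setminus J$, split $L_t'$ into permutations and give each the weight $t$. These are the main permutations. There are at least $(1-C\alpha)m$ of them. There are at most $m$, because they are edge-disjoint and lie in the support of $M$. What remains is the balanced matrix

$$M_0=N+\sum_{t\in I}t(L_t-L_t')+\sum_{t\in J}tL_t'\ \ge\ \frac q2R.$$

The degrees of $L_t-L_t'$ are $O(\alpha D_t)$, and $\sum_tD_t\le m/(1-\alpha)$. So each line of $M_0$ has at most $C_1\alpha m$ entries that are at least $1$, for a constant $C_1$. Consequently, whenever $0\le X\le M_0$ and $w\ge1/\alpha$,

$$\text{every line sum of }\{X/w\}\text{ is at most }\theta:=(C_1+1)\alpha m.\tag{3}$$

Let $b=\lceil2\kappa(C_1+1)\rceil$, so that $b\,h(R)\ge\theta$. We reduce $M_0$ by repeating the following step.

*Halving step.* Suppose that $X$ is balanced, $w\ge1/\alpha$, and $4bwR\le X\le M_0$. The integer matrix $Y=\lfloor X/w\rfloor-3bR$ satisfies $Y\ge bR$. Since $R$ is regular, (3) shows that the line sums of $Y$ differ by at most $\theta$. Apply Lemma 2, with $D$ equal to one of these line sums, and then Lemma 1(b). This gives an integer matrix $F$ with $|F|\le bR$ such that $Y+F$ is balanced.

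Now $Y+F\ge0$, so it is a sum of permutation matrices. Their number is at most the line sum of $X/w$. Subtracting them with weight $w$ leaves

$$X'=X-w(Y+F)=w\bigl(\{X/w\}+3bR-F\bigr).$$

Thus $X'$ is balanced, $X'\le X$, and

$$2bwR\le X'\le w\{X/w\}+4bwR.\tag{4}$$

In particular, the step can be applied to $X'$ with weight $w/2$, as long as $w/2\ge1/\alpha$.

Start from $X=M_0$ and $w=q/(8b)$, and stop after the step with $w\in[1/\alpha,2/\alpha)$. The line sum of $M_0$ is at most $C_1\alpha m\cdot\kappa\ell q+m$, so the first step uses $O(\alpha\ell m)$ permutations. By (3) and (4), each later step uses at most $2(\theta+8b\alpha m)=O(\alpha m)$. There are $O(\ell)$ steps, so the total is $O(\alpha\ell m)=O(m/\ell)$. By (4), the final remainder $E$ satisfies $0\le E\le2(4b+1)/\alpha\le\ell^3$. $\square$

### Passing to the next digit

The remainder $E$ need not be layered after rescaling. We restore this property by perturbing the weights of permutations that are already in use, which costs no new vertices.

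**Lemma 5.** Let $G=Q_1+\dots+Q_\Delta$ be a graph, where $Q_i\in T_n$, $m/2\le\Delta\le m$ and $\operatorname{gap}(G)\ge\gamma\Delta$. Let $X$ be any real matrix. Draw $\xi_1,\dots,\xi_\Delta$ independently and uniformly from $\{0,\dots,q-1\}$, and put $Z=X+\sum_i\xi_iQ_i$. With probability at least $1/2$, all the graphs

$$L_t=\{e\in G:\lfloor Z_e\rfloor\equiv t\pmod q\},\qquad0\le t<q,$$

are $(\Delta/q,4/\gamma)$-layers.

**Definition 4.** Let $G$ be a $\Delta$-regular graph. A *$(k,u)$-representation* of $A\in\mathcal B_n$ over $G$ is an identity

$$A=\sum_{i=1}^k\lambda_iP_i+u\,(2\ell^5G+E),\qquad\lambda_i\ge0,\quad u>0,\quad0\le E\le\ell^3,$$

in which $G$ is the sum of $\Delta$ of the permutation matrices $P_i$.

Here $E$ is automatically balanced, and $G$ and $E$ lie in the support of $A$.

**Proposition 4.** Let $A\in\mathcal B_n$ have at most $m$ nonzero entries per line. Let $G$ be $\Delta$-regular with $(1-\kappa\alpha)m\le\Delta\le m$ and $\operatorname{gap}(G)\ge\gamma\Delta$. Suppose $A$ has a $(k,u)$-representation over $G$ with $u\le1/(qm)$. Then for each $j\ge1$ there is a convex combination $B$ of at most $k+(j-1)(1+C/\ell)m$ permutation matrices, all in the support of $A$, with

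$$\|A-B\|_\infty\le\frac1m\left(\frac{\log^{14}n}m\right)^j.$$

*Proof.* We first show that $(1+C/\ell)m$ further permutations turn any $(k,u)$-representation into one with scale $u'=u\ell^5/q$.

Let $Q_1,\dots,Q_\Delta$ be the listed permutations that sum to $G$. Put $X=qE/\ell^5$, so that $0\le X\le\alpha q$. Choose $\xi$ satisfying the conclusion of Lemma 5, and let $M=X+\sum_i\xi_iQ_i$. Then

$$u(2\ell^5G+E)=u'(2qG+X)=u'\sum_i(2q-\xi_i-2\ell^5)Q_i+u'(2\ell^5G+M).$$

The coefficients in the sum are positive by (2), and we add them to the existing weights of the $Q_i$.

We claim that $M$ is $C$-layered, with $I=\{t:\alpha q\le t<q\}$ and $D_t=\Delta/q$. It is balanced, lies in the support of $A$, and has entries below $(1+\alpha)q$. An entry that is at least $q$ therefore has residue below $\alpha q$. It follows that $t\le M_e<t+1$ for $e\in L_t$ and $t\in I$. Since $|I|\ge(1-2\alpha)q$, these layers cover at least $(1-\alpha)(1-2\alpha)\Delta$ entries of each line. This leaves $O(\alpha m)$ other nonzero entries per line. The remaining conditions follow from (2).

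Apply Proposition 3 to $M$, and take its remainder as the new $E$. The graph $G$ is unchanged and the $Q_i$ are still listed. We have obtained the required representation, with constants that do not depend on $k$ or $u$.

After $j-1$ repetitions the scale is $u_j=u(\ell^5/q)^{j-1}$. Let $\tau\le m\ell^3\le2\Delta\ell^3$ be the line sum of the final $E$, and obtain $B$ by replacing $E$ with $(\tau/\Delta)G$. Then $B$ is a nonnegative combination of the listed permutations with line sums one, hence a convex combination. Finally,

$$\|A-B\|_\infty\le2\ell^3u_j\le\frac1m\left(\frac{\ell^5}q\right)^j,$$

and (2) completes the proof. $\square$

### The first digit

It remains to find an initial representation. A random matrix already has the necessary structure.

**Lemma 6.** Let $m=n$ and let $A$ be uniform on $\mathcal B_n$. With high probability, $nqA$ is $18$-layered.

*Proof of Theorem 2.* Apply Proposition 3 to $nqA$, and let $G$ be the sum of the main permutations. It is regular of degree $\Delta\ge(1-C\alpha)n$. The complete bipartite graph has gap $n$, and the Laplacian of the bipartite complement of $G$ has norm at most $2(n-\Delta)$. Hence $\operatorname{gap}(G)\ge n-2(n-\Delta)\ge\Delta/2$.

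The main weights are at least $\alpha q\ge2\ell^5$. Subtracting $2\ell^5$ from each gives a $(k,1/(nq))$-representation of $A$ over $G$ with $k\le(1+C/\ell)n$. Now use Proposition 4 and $\|\cdot\|_F\le n\|\cdot\|_\infty$. $\square$

For an arbitrary interior point we create the structure, at a one-time cost.

*Proof of Theorem 3.* Let $m=\Delta$ and $u=\beta/(3q\Delta)$, and write $G=\sum_iQ_i$ using Lemma 1(a). The matrix $X=A/u-(q+2\ell^5)G$ is balanced and satisfies $X\ge qG$. Choose $\xi$ satisfying the conclusion of Lemma 5, and put $Z=X+\sum_i\xi_iQ_i$. Then

$$A/u=\sum_i(q-\xi_i)Q_i+2\ell^5G+Z.$$

Write $Z=qY+U$, where $Y\ge G$ is an integer matrix and $0\le U<q$.

On $L_t$, the entries of $U$ are within $1/2$ of $t+1/2$. By the degree bounds for the layers, each line sum of $U$ is within $\alpha q\Delta/2+\Delta/2\le\alpha q\Delta$ of $q\Delta/2$. Since $Z$ is balanced, all line sums of $Y$ are within $\alpha\Delta$ of a single number $\tau$.

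Put $b=4\alpha/\gamma\le1/2$, so that $b\,h(G)\ge2\alpha\Delta\ge\alpha\Delta+1$. Apply Lemma 2 to $Y-bG$ with $R=G$ and $D=\lfloor\tau-b\Delta\rfloor$, and round by Lemma 1(b). We obtain a balanced integer matrix $Y'$ with $Y-G\le Y'\le Y$. The graph $Y-Y'$ has degrees at most $\alpha\Delta+b\Delta+1=O(\alpha\Delta)$.

The matrix $M=Z-qY'=U+q(Y-Y')$ is balanced, with entries in $[0,2q)$. It is $C$-layered with $I=\{t:\alpha q\le t<q\}$. Indeed, $M-\sum_{t\in I}tL_t$ is nonnegative, and it is below $1$ except on $Y-Y'$ and on the layers with $t<\alpha q$. These exceptions occupy $O(\alpha\Delta)$ entries per line.

Since $0\le qY'\le A/u$, the matrix $Y'$ is a sum of at most $3\Delta/\beta$ permutations. Applying Proposition 3 to $M$ gives a $(k,u)$-representation of $A$ with

$$k\le\Delta+3\Delta/\beta+(1+C/\ell)\Delta.$$

Proposition 4 finishes the proof. $\square$

**Remark 1.** The proofs give a randomized algorithm with polynomially many arithmetic operations in $n$, $j$ and $1/\beta$. It solves maximum flow problems, and it extracts each permutation by one linear optimization over $\mathcal B_n$. It needs to know the target, and we do not claim that Frank-Wolfe itself achieves these rates. The theorems do show that, for these targets, no argument based on sparsity alone can asymptotically improve the lower bounds in Corollary 1.

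**Remark 2.** In switch scheduling one asks for $\sum_i\lambda_iP_i\ge A$, and $\sum_i\lambda_i$ is called the speedup. In the setting of Theorem 2, replace the final $E$ by $\ell^3$ times the all-ones matrix. This takes $n-\Delta=o(n)$ additional permutations. So $(1+o(1))jn$ configurations serve a random demand with speedup at most $1+(\log^{14}n/n)^j$. For comparison, the guarantee of Towles and Dally (2003) for arbitrary demands is speedup $2$ with $2n$ configurations.

## 5. Conclusion

On the Birkhoff polytope, the metric entropy bound gives the true cost of sparse approximation for typical points, up to rounding, and it is attained throughout the deep interior. Points on the boundary can be polynomially harder.

We have not optimized the logarithmic factors, and our estimates take effect only for very large $n$. We do not know whether the error on the $j$th step of the staircase is $\Theta(n^{-j})$. The leading constant is also open when $\log(1/\epsilon)$ is of order $n\log n$, where the weights carry as much information as the permutations. Finally, it would be interesting to know whether matroid and marginal polytopes behave in the same way.

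## Appendix A. Section 2 Proofs

### A.1. Proof of Lemma 2

For a line $v$, let $x_v$ be its sum in $X$. Give each row the supply $D-x_v$ and each column the supply $x_v-D$. The supplies sum to zero. Hence the net supply of any set $S$ of lines is at most

$$b\,h(R)\min\{|S|,|S^c|\}\le b\,e_R(S,S^c).$$

By the max-flow min-cut theorem, the supplies can be routed through $R$ with capacity $b$ in either direction on each edge. Let $F_e$ be the net flow on $e$ from its row to its column. $\square$

### A.2. Proof of Lemma 3

By symmetry we may take the top left submatrix. Its density under the law of $A$ is the volume of the polytope of completions, divided by $Z_n$. By Lemma 8(a) and (b), the density of $W$ is at most

$$n^{-s(n-1)}\frac{Z_{n-s}}{Z_n}\le C\Bigl(\frac n{n-s}\Bigr)^{(n-1)/2}(2\pi n)^{s/2}e^{-sn}\le C\bigl(e\sqrt{2\pi n}\bigr)^se^{-sn}\le n^se^{-sn}.$$

The entries of $W$ are nonnegative and sum to at most $sn$. On that set the density of $\Xi$ is at least $e^{-sn}$. $\square$

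## Appendix B. Section 4 Proofs

### B.1. Proof of Lemma 4

Let $L$ be the layer, and put $b=2\kappa\alpha$ and $D'=\lfloor(1-b)D\rfloor$. The line sums of $(1-b)L$ are within $\alpha D+1\le2\alpha D\le b\,h(L)$ of $D'$. Lemma 2 gives a matrix between $(1-2b)L$ and $L$ with all line sums $D'$. By Lemma 1(b), it rounds to a $D'$-regular subgraph $L'$.

At most $(2\kappa+2)\alpha D$ edges were deleted at each vertex. Therefore $h(L')\ge D/\kappa-(2\kappa+2)\alpha D\ge D/(2\kappa)$. $\square$

### B.2. Proof of Lemma 5

Fix $t$ and put $D=\Delta/q\ge\ell^8/2$. Each edge of $G$ lies in $L_t$ with probability $1/q$. The edges at a given vertex belong to distinct $Q_i$, so its degree in $L_t$ is binomial with mean $D$. By Lemma 7(a), this degree leaves $[(1-\alpha)D,(1+\alpha)D]$ with probability at most $2e^{-\ell^4/6}$.

The Laplacian of $L_t$ is the sum of the Laplacians of the matchings $L_t\cap Q_i$. These are independent, positive semidefinite and of norm at most $2$. Their expectations sum to $1/q$ times the Laplacian of $G$. Applying Lemma 7(b) on the orthogonal complement of the constant vector gives

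$$\mathbb P\bigl(\operatorname{gap}(L_t)<\gamma D/2\bigr)\le2ne^{-\gamma D/16}.$$

Outside this event, $h(L_t)\ge\gamma D/4$. Take a union bound over the $q\le n$ layers and the $2n$ vertices. $\square$

### B.3. Proof of Lemma 6

Let $M=nqA$, and let $I$ be the set of integers in $[\alpha q,\ q\log(1/\alpha)]$. Put

$$L_t=\{e:\lfloor M_e\rfloor=t\},\qquad p_t=e^{-t/q}-e^{-(t+1)/q},\qquad D_t=np_t.$$

For $t\in I$ we have $\alpha/(2q)\le p_t\le1/q$, so $\ell^6/2\le D_t\le2\ell^8$. Also $|I|\le n$, and telescoping gives

$$\sum_{t\in I}p_t\ge e^{-\alpha-1/q}-\alpha\ge1-3\alpha,\qquad\sum_{t\in I,\ t\ge q/2}p_t\ge\frac12.$$

By Lemma 8(c), $\|M\|_\infty\le3\ell q$ with high probability.

*Degrees.* Fix a row and $t\in I$. In the independent model, the number of edges of $L_t$ among the first $n-1$ entries of the row is binomial with parameters $n-1$ and $p_t$. The last entry changes the degree by at most one. By Lemma 3 with $s=1$ and Lemma 7(a), the degree leaves $[(1-\alpha)D_t,(1+\alpha)D_t]$ with probability at most $2ne^{-\ell^4/C}$. The same holds for columns by transposition. A union bound covers all lines and all $t\in I$.

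*Expansion.* Let $S$ be a nonempty set of at most $n$ lines. By transposition it suffices to treat sets with at least as many rows as columns. Such a set contains at most $n/2$ columns and at least $s=\lceil|S|/3\rceil$ rows, where $s\le n/2$.

Fix $s$ of these rows. Count the edges of $L_t$ joining them to those of the first $n-1$ columns that lie outside $S$. In the independent model this count is binomial with mean at least $sD_t/3$. Lemmas 3 and 7(a) give

$$\mathbb P\bigl(e_{L_t}(S,S^c)<sD_t/6\bigr)\le2n^se^{-sD_t/36}.$$

There are at most $3(2n)^{3s}$ sets $S$ for each $s$, and $D_t\ge\ell^6/2$. The sum of these probabilities over $S$ and $t$ is therefore $o(1)$. Hence, with high probability, $h(L_t)\ge D_t/18$ for all $t\in I$.

Finally, $N=M-\sum_{t\in I}tL_t$ is nonnegative, and it is below $1$ on the layers. The layers cover all but at most $n-(1-\alpha)(1-3\alpha)n\le4\alpha n$ entries of each line. $\square$

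## Appendix C. Technical Lemmas

**Lemma 7 (Chernoff bounds).**

(a) If $Y$ is binomial with mean $\mu$ and $0<\delta\le1$, then $\mathbb P(|Y-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/3}$.

(b) (Tropp, 2012, Theorem 1.1.) Let $Y_i$ be independent positive semidefinite $d\times d$ matrices of norm at most $r$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EY_i)$. Then $\mathbb P(\lambda_{\min}(\sum_iY_i)\le\mu/2)\le de^{-\mu/(8r)}$.

**Lemma 8.** Consider polytopes of nonnegative $r\times n$ matrices with row sums $1$ and prescribed column sums. Measure their volume in the coordinates of the top left $(r-1)\times(n-1)$ block. Let $Z_r$ be the volume when all column sums are $r/n$.

(a) (Chatterjee et al., 2010, Lemma 3.1.) Every such polytope has volume at most $Z_r$.

(b) (Canfield and McKay, 2009, in the normalization of Chatterjee et al., 2010, equation (3.1).) Uniformly for $n/2\le r\le n$,

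$$Z_r=r^{-(n-1)/2}\,n^{-(r-1)/2}\,(2\pi)^{-(r+n-1)/2}\,n^{-(r-1)(n-1)}\,e^{rn+O(1)}.$$

(c) (Chatterjee et al., 2010, Theorem 2.) If $A$ is uniform on $\mathcal B_n$, then $\|nA\|_\infty\le3\log n$ with high probability.
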